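# Optimal Noise Floors for Quantized Training without Master Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The Error-Compensating Optimizer (ECO) of Nikdan, Zandieh, Alistarh and Mirrokni trains quantized weights without a full-precision copy, by feeding rounding errors into the momentum buffer. For an $L$-smooth loss, momentum $\beta$ and quantization resolution $\sigma$, their small-learning-rate bounds on the squared gradient are $4L^2\sigma^2/(1-\beta^2)$ for stochastic rounding and $2L^2\sigma^2/(1-\beta)^2$ for round-to-nearest. We remove a factor of order $1/(1-\beta)$ from both, without changing the algorithm. With stochastic rounding the floor is $L^2\sigma^2$ for every $\beta$. On a uniform grid, no method does better in the worst case, even with master weights. The result allows unbounded and stochastic gradients, and it extends to dynamically scaled grids. At a finite learning rate $\eta$, the worst-case floor is $\Theta\big((1+\eta L/(1-\beta))L^2\sigma^2\big)$. With round-to-nearest and $\beta\ge 2/3$, it is $\Theta\big(L^2\sigma^2/(1-\beta)\big)$.

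## 1. Introduction

Low-precision training usually keeps a high-precision copy of the weights, because most updates are too small to move a weight to another grid point. ECO (Nikdan et al., 2026) discards this copy and lets the momentum buffer hold whatever rounding has removed.

The main guarantee for ECO is Theorem 3.8 of that paper. Suppose that gradients are exact and bounded by $G$, that rounding is unbiased with variance at most $\sigma^2$, and that $\eta\le 1/(2L)$. Then the quantized weights $x_t$ satisfy

$$
\min_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le \frac{4(f(x_0)-f^*)}{\eta T}+\frac{4\eta^2\beta^2L^2G^2}{(1-\beta)^2}+\frac{4L^2\sigma^2}{1-\beta^2}. \tag{1}
$$

The grid itself forces only $L^2\sigma^2$. The last term of (1) is about 21 times this value at $\beta=0.9$, and about 201 times at $\beta=0.99$. Nikdan et al. show that the factor $1/(1-\beta^2)$ is necessary when rounding is modeled as independent additive noise. Yet in their experiments, ECO with stochastic rounding is almost as accurate as training with master weights.

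We show that under actual stochastic rounding this factor disappears as $\eta\to0$. For all $\eta\le(1+\beta)/L$, with gradient noise of variance $\tau^2$ and no bound on the gradients, we prove

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\Big(1+\frac{\eta L}{1-\beta}\Big)\Big(\frac{2(f(x_0)-f^*)}{\eta T}+L^2\sigma^2\Big)+\frac98\,\eta L\tau^2 . \tag{2}
$$

The reason is that ECO always rounds a grid point plus an update. A small update gives a small rounding variance, and a small rounding variance keeps later updates small. Solving these two inequalities together shows that, for small $\eta$, the average rounding variance is at most about $(1-\beta^2)\sigma^2$. This cancels the amplification caused by momentum.

We also prove that the term $\eta L/(1-\beta)$ in (2) is necessary, and we determine the order of the floor for round-to-nearest. The table lists the worst-case floors on a uniform grid as $\eta\to0$, in units of $L^2\sigma^2$.

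| Rounding | Nikdan et al. (2026) | Upper bound here | Lower bound |
|---|---|---|---|
| Stochastic | $4/(1-\beta^2)$ | $1$ | $1$, for every method |
| Nearest ($\beta\ge 2/3$) | $2/(1-\beta)^2$ | $4+12/(1-\beta)$ | $1/(300(1-\beta))$, for ECO |

## 2. Related Work

**Training without Master Weights.** Compensated summation preserves small updates at the cost of an extra buffer (Zamirai et al., 2020). Recent alternatives use multiplicative updates (Liang et al., 2026) or a residual of a few bits (Bonin, 2026). Eamaz (2026) studies error floors when latent weights are retained. The closest work is Nikdan et al. (2026), and we know of no later improvement to its guarantees.

**Stochastic Rounding.** Gupta et al. (2015) demonstrated the value of stochastic rounding in deep learning, and Ozkara et al. (2025) analyze it with Adam. Li et al. (2017) use the fact that its variance is at most the grid spacing times the update size, in an analysis of SGD without error compensation. Lemma 4 is a form of this known fact. In ECO the updates are themselves driven by earlier rounding errors and do not vanish with $\eta$. Our contribution is to control this feedback with the optimal constant.

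**Momentum and Error Feedback.** Error feedback goes back to Seide et al. (2014) and is commonly analyzed through a virtual sequence (Karimireddy et al., 2019). We take ours from Nikdan et al. and write it in the averaging form of momentum used by Sebbouh et al. (2021). Without quantization, momentum bounds that avoid bounded gradients are known (Liu et al., 2020; Mai and Johansson, 2020). Evaluating a Moreau envelope at an extrapolated point is an idea of Mai and Johansson, building on Davis and Drusvyatskiy (2019). We tune the point and the envelope so that no constant is lost in the rounding term. For round-to-nearest we adapt the play operator from the theory of hysteresis (Krasnosel'skii and Pokrovskii, 1989).

## 3. Method

We first recall the rounding schemes and the algorithm. We then state the upper bounds, which are proved in Appendix A, and the lower bounds, which are proved in Appendix B.

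### 3.1 Notation and Background

**Notation.** The loss is $f:\mathbb R^d\to\mathbb R$, the learning rate is $\eta>0$, and the momentum is $\beta\in(0,1)$. Norms are Euclidean unless marked otherwise, and $a_+=\max\{a,0\}$. We write

$$
\lambda=1-\beta,\qquad h=\eta L,\qquad K=1-\beta^2-\tfrac12h\lambda^2,\qquad F_0=f(x_0)-f^*.
$$

For $h\le1+\beta$ we have

$$
K\ge\tfrac12\lambda(1+\beta)^2. \tag{3}
$$

**Quantization.** Each coordinate has a grid, which is a locally finite subset of $\mathbb R$ that is unbounded in both directions. The spacing may vary, as in floating point, and overflow is ignored. A *cell* is the interval between two consecutive grid points. A grid point may be assigned to either adjacent cell.

Round-to-nearest (RTN) returns a nearest grid point. Stochastic rounding (SR) uses fresh randomness to return an endpoint of the cell without bias. If the cell has width $\Delta$ and the input is at distance $a$ from the grid, the variance of SR is $a(\Delta-a)\le\Delta^2/4$.

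### 3.2 ECO

ECO starts from a grid point $x_0$ with $m_0=0$. Given a gradient estimate $g_t=\nabla f(x_t)+\zeta_t$ and a quantizer $q$, it computes

$$
\begin{aligned}
\tilde m_{t+1}&=\beta m_t+\lambda g_t, &\qquad \tilde x_{t+1}&=x_t-\eta\tilde m_{t+1},\\
x_{t+1}&=q(\tilde x_{t+1}), & e_{t+1}&=\tilde x_{t+1}-x_{t+1},\\
m_{t+1}&=\tilde m_{t+1}-\frac{\lambda}{\eta\beta}\,e_{t+1}.
\end{aligned} \tag{4}
$$

For $\zeta_t=0$, this is the iteration to which (1) applies.

### 3.3 Convergence Analysis

#### 3.3.1 Setup

Let $u_t=\tilde x_{t+1}-x_t$ be the update before rounding. We track three averages:

$$
\mathcal G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2,\qquad
\mathcal U_T=\frac1T\sum_{t<T}\mathbb E\|u_t\|^2,\qquad
\mathcal V_T=\frac1T\sum_{t<T}\mathbb E\|e_{t+1}\|^2 .
$$

The *noise floor* is $\limsup_{T\to\infty}\mathcal G_T$. The proof of (1) also proceeds by bounding $\mathcal G_T$. Let $\mathcal F_t$ denote the history up to $(x_t,m_t)$. We call the quantizer *unbiased* if $e_{t+1}$ is square integrable and $\mathbb E[e_{t+1}\mid\mathcal F_t,g_t]=0$ for all $t$.

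#### 3.3.2 Assumptions

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, and $f\ge f^*$.

**Assumption 2 (Gradient Noise).** For all $t$, $\mathbb E[\zeta_t\mid\mathcal F_t]=0$ and $\mathbb E\|\zeta_t\|^2\le\tau^2$.

**Assumption 3 (Resolution).** Let $\Delta_{t,i}$ be the width of the cell containing $\tilde x_{t,i}$. For all $t\ge1$, $\frac14\mathbb E\sum_i\Delta_{t,i}^2\le\sigma^2$.

On a uniform grid with spacings $\Delta_i$, we take $\sigma^2=\frac14\sum_i\Delta_i^2$. This is the largest variance of SR over all inputs, and also the largest squared error of RTN. It therefore plays the role of both $\sigma^2$ and $\delta^2$ in Nikdan et al.

#### 3.3.3 Virtual Sequence Analysis

Define

$$
z_t=x_t-\frac{\eta\beta}{\lambda}m_t,\qquad r_t=z_t-x_t,\qquad y_t=r_t-\eta g_t .
$$

**Lemma 1 (Averaging Form).** For any quantizer, $r_0=0$ and

$$
z_{t+1}=z_t-\eta g_t,\qquad \tilde x_{t+1}=\beta x_t+\lambda z_{t+1},\qquad u_t=\lambda y_t,\qquad r_{t+1}=\beta y_t+e_{t+1}.
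$$

The first identity is Lemma 3.5 of Nikdan et al. The second suggests why $\beta$ should not affect the limiting floor. Freeze $z$ at a value $p\in(0,1)$ and use the integer grid. Under SR, the weight flips from 0 to 1 with probability $\lambda p$, and back with probability $\lambda(1-p)$. Its stationary law is therefore that of a stochastically rounded master weight $p$, for every $\beta$.

#### 3.3.4 Descent, Momentum and Variance Bounds

The first bound converts rounding variance into gradient norm.

**Lemma 2 (Descent).** Under Assumptions 1 and 2, for any unbiased quantizer and $h\le1+\beta$,

$$
\mathcal G_T\le\Big(\frac2\eta+\frac{2\beta L}{K}\Big)\frac{F_0}{T}+\frac{1-\beta^2}{2K}\,h\tau^2+\frac{L^2}{K}\,\mathcal V_T .
$$

The coefficient $L^2/K$ cannot be reduced. For $f(x)=Lx^2/2$ and independent additive errors of variance $\sigma^2$, Nikdan et al. (Appendix C) compute a stationary squared gradient of exactly $L^2\sigma^2/K$. Any further gain must come from $\mathcal V_T$.

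**Lemma 3 (Momentum Bound).** Under Assumptions 1 and 2, for any unbiased quantizer and $\omega=\lambda+h$,

$$
(2-\omega)\,\mathcal U_T\le\omega\,\mathcal V_T+\lambda\eta^2\tau^2+\frac{2\eta F_0}{T}.
$$

The next lemma bounds $\mathcal V_T$ in terms of $\mathcal U_T$. It fails for additive noise.

**Lemma 4 (Rounding Variance).** Under Assumption 3, SR on a fixed grid satisfies, for every $\omega\in(0,1]$,

$$
\mathcal V_T\le\frac{1-\omega}{\omega}\,\mathcal U_T+\omega\sigma^2 .
$$

#### 3.3.5 Convergence Theorem

**Theorem 1 (Stochastic Rounding).** Let Assumptions 1–3 hold, and run ECO with SR on a fixed grid with $0<\eta\le(1+\beta)/L$. For every $T\ge1$,

$$
\mathcal V_T\le\big(1-(\beta-\eta L)_+^2\big)\sigma^2+\frac{\beta}{L}\Big(\lambda\eta\tau^2+\frac{2F_0}{T}\Big), \tag{5}
$$

and

$$
\boxed{\;\mathcal G_T\le\Big(1+\frac{\eta L}{1-\beta}\Big)\Big(\frac{2F_0}{\eta T}+L^2\sigma^2\Big)+\frac98\,\eta L\tau^2 .\;}
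$$

**Discussion on Small Learning Rates.** With $\eta=1/(L\sqrt T)$ and the other parameters fixed, Theorem 1 gives

$$
\mathcal G_T\le L^2\sigma^2+O(T^{-1/2}).
$$

Section 3.4 shows that the leading term is optimal, including its constant.

Theorem 1 also improves (1) at every finite $T$ for which (1) is informative. Indeed, (1) beats the trivial bound $G^2$ only if $2h\beta<\lambda$. Together with $h\le\frac12$, this gives $h/\lambda=h+h\beta/\lambda<1$. For exact gradients our bound is then at most $4F_0/(\eta T)+2L^2\sigma^2$.

**Dynamic Scaling.** The default quantizer of Nikdan et al. derives its scale from the current weights, so its grid moves. To model this, split the coordinates into blocks and fix a finite codebook $\mathcal C\subset[-1,1]$ containing $\pm1$. *Absmax SR* rounds each block $\tilde x_B$ stochastically onto $\|\tilde x_B\|_\infty\,\mathcal C$. Assumption 3 then refers to the cells of this scaled grid, and $x_0$ is a point that the quantizer leaves unchanged.

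**Theorem 2 (Absmax Scaling).** Under Assumptions 1–3 and $0<h\le1+\beta$, ECO with absmax SR satisfies the bound on $\mathcal G_T$ in Theorem 1 with the additional term

$$
C\,(h+1/T)\log(2+1/h).
$$

The constant $C$ depends on $f,L,x_0,d,\beta,\tau,\sigma$ and $\mathcal C$, but not on $\eta$ or $T$. In particular, the limiting floor is again at most $L^2\sigma^2$.

#### 3.3.6 Deterministic Rounding

Under RTN with spacing $\Delta$, a weight stays in place until its virtual value is $\Delta/(2\lambda)$ away. The distance $\|z_t-x_t\|$ can thus reach $\sigma/\lambda$. Squaring this distance leads to the limiting floor $2L^2\sigma^2/\lambda^2$ in Theorem 3.10 of Nikdan et al. We use a second virtual sequence, which stays within $2\sigma$ of the weights, and pay for the large distance only linearly.

**Theorem 3 (Round-to-Nearest).** Let Assumption 1 hold, with exact gradients, $\beta\ge2/3$ and $0<\eta\le1/(2L)$. On a uniform grid, ECO with RTN and any tie-breaking rule satisfies

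$$
\mathcal G_T\le\frac{53}{1-\beta}\Big(\frac{F_0}{\eta T}+24L^2\sigma^2\Big)\qquad\text{for all }T\ge1.
$$

Moreover, as $\eta\to0$ and $\eta T\to\infty$,

$$
\limsup\mathcal G_T\le\Big(4+\frac{12}{1-\beta}\Big)L^2\sigma^2 .
$$

### 3.4 Lower Bounds on Worst-Case Behavior

In this subsection the grid is $\Delta\mathbb Z^d$, so $\sigma^2=d\Delta^2/4$. Gradients are exact.

**Any Method on the Grid.** Let $f_\circ(x)=\frac L2\|x-\frac\Delta2\mathbf 1\|^2$. Every grid point satisfies $\|\nabla f_\circ(x)\|^2\ge L^2\sigma^2$. This is the obstruction noted by Nikdan et al., and it applies with or without master weights. By Theorem 1, ECO with SR attains this value as $\eta\to0$.

**ECO with Stochastic Rounding.** When $\eta L$ is much larger than $1-\beta$, rounding noise sustains an oscillation spanning many cells.

**Theorem 4.** There is an absolute constant $c_0>0$ with the following property. For all $\beta\in(0,1)$, all $0<\eta\le(1+\beta)/L$ and every initial grid point, ECO with SR on $f_\circ$ satisfies

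$$
\liminf_{T\to\infty}\mathcal G_T\ge c_0\Big(1+\frac{\eta L}{1-\beta}\Big)L^2\sigma^2 .
$$

In this range of learning rates, the worst-case floor is therefore $O(L^2\sigma^2)$ if and only if $\eta L=O(1-\beta)$.

**ECO with Round-to-Nearest.** Here lowering the learning rate does not remove the dependence on momentum.

**Theorem 5.** Let $d\ge2$, $\beta\in(0,1)$ and $0<\eta\le1/(2L)$. There is a loss satisfying Assumption 1 on which ECO with RTN, started at $0$ and with ties rounded up, satisfies

$$
\liminf_{T\to\infty}\mathcal G_T\ge\frac{L^2\sigma^2}{300(1-\beta)} .
$$

## 4. Conclusion

With stochastic rounding and a small learning rate, ECO has the best worst-case noise floor that a uniform grid permits. At larger learning rates the floor grows by a factor of order $1+\eta L/(1-\beta)$. Round-to-nearest costs a factor of order $1/(1-\beta)$, however small the learning rate is. This ordering agrees with the pretraining experiments of Nikdan et al.

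**Limitations.** Like (1), the results concern SGD with momentum, a constant learning rate and an exact momentum buffer. They do not cover Adam. The lower bounds in Theorems 4 and 5 concern time averages and not the best iterate. Theorem 3 needs exact gradients and a fixed uniform grid, and its vanishing term carries a factor $1/(1-\beta)$ that the earlier bound does not. The constants in Theorems 2–5 are not optimized.

## References

- P.-O. Bonin. Error diffusion replaces latent weights: Training binary-weight language models on a few bits of dithered state. arXiv:2610.34566, 2026.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.
- A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547, 2026.
- S. Gupta, A. Agrawal, K. Gopalakrishnan and P. Narayanan. Deep learning with limited numerical precision. *ICML*, 2015.
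- S. P. Karimireddy, Q. Rebjock, S. U. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- M. A. Krasnosel'skii and A. V. Pokrovskii. *Systems with Hysteresis*. Springer, 1989.
- H. Li, S. De, Z. Xu, C. Studer, H. Samet and T. Goldstein. Training quantized nets: A deeper understanding. arXiv:1706.02379, 2017.
- X. Liang, S. Loeschcke, M. Toftrup and A. Anandkumar. M+Adam: Low-precision training via additive-multiplicative optimization. arXiv:2607.10611, 2026.
- Y. Liu, Y. Gao and W. Yin. An improved analysis of stochastic gradient descent with momentum. *NeurIPS*, 2020.
- V. V. Mai and M. Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. arXiv:2002.05466, 2020.
- M. Nikdan, A. Zandieh, D. Alistarh and V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.
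- K. Ozkara, T. Yu and Y. Park. Stochastic rounding for LLM training: Theory and practice. arXiv:2502.20566, 2025.
- O. Sebbouh, R. M. Gower and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*, 2021.
- F. Seide, H. Fu, J. Droppo, G. Li and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.
- P. Zamirai, J. Zhang, C. R. Aberger and C. De Sa. Revisiting BFloat16 training. arXiv:2010.06192, 2020.

## Appendix A. Convergence Proofs

Dividing $f$, $g_t$ and $m_t$ by $L$ and replacing $\eta$ by $h$ leaves $x_t$ and $z_t$ unchanged. In all proofs we therefore take $L=1$ and $\eta=h$. The general statements follow on substituting $F_0/L$, $\tau/L$ and $\mathcal G_T/L^2$ for $F_0$, $\tau$ and $\mathcal G_T$. All iterates are square integrable, by induction. Symbols introduced within a proof are local to it.

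### A.1 Proof of Lemma 1

The error $e_{t+1}$ cancels in the definition of $z_{t+1}$, so

$$
z_{t+1}=\tilde x_{t+1}-\frac{h\beta}{\lambda}\tilde m_{t+1}=x_t-\frac h\lambda\tilde m_{t+1}=z_t-hg_t .
$$

Thus $y_t=z_{t+1}-x_t$ and $u_t=-h\tilde m_{t+1}=\lambda y_t$, which gives the formula for $\tilde x_{t+1}$. Finally, $r_{t+1}=y_t-(u_t-e_{t+1})=\beta y_t+e_{t+1}$. ∎

### A.2 Proof of Lemma 2

Set

$$
b=\frac{\lambda(1+\beta)}{2h},\quad \mu=b+\beta,\quad \kappa=\frac{b-\lambda/2}{\mu},\quad c=\frac{b-\lambda^2/4}{\mu},\quad \gamma=1+\frac{\lambda\beta}{2b},\quad s=\kappa\gamma .
$$

The condition $h\le1+\beta$ is equivalent to $b\ge\lambda/2$. Hence $\kappa\ge0$, $c>0$, and

$$
s=\frac{(b-\lambda/2)(b+\lambda\beta/2)}{b(b+\beta)}\in[0,1),\qquad
\mu(1+s)\le\beta+2b-\frac{\lambda^2}{2}=\beta+\frac Kh. \tag{6}
$$

**Step 1: a quadratic identity.** Define

$$
P(x,z)=\|x\|^2-\lambda\langle x,z\rangle+b\|z\|^2=\mu\|x+\kappa(z-x)\|^2+c\|z-x\|^2 .
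$$

Let $z'=z-hx$ and $x'=\beta x+\lambda z'$. Using $2bh-\lambda=\lambda\beta$, we find

$$
\begin{aligned}
P(x',z')&=\beta^2\|x\|^2+\lambda\beta\langle x,z'\rangle+b\|z'\|^2,\\
P(x,z)&=(1-\lambda h+bh^2)\|x\|^2+\lambda\beta\langle x,z'\rangle+b\|z'\|^2 .
\end{aligned}
$$

Therefore $P(x',z')-P(x,z)=-K\|x\|^2$.

Fix $t$, and write $n=\nabla f(x_t)$ and $r=r_t$. Since $(1-\kappa)\lambda=hb/\mu$, we have

$$
D:=(1-\kappa)\lambda(r-hn)-\kappa hn=\frac{hb}{\mu}(r-\gamma n).
$$

Apply the identity at $(x,z)=(n,n+r)$ and use the second expression for $P$. This gives

$$
2\mu\langle n+\kappa r,D\rangle+\mu\|D\|^2+c\big(\beta^2\|r-hn\|^2-\|r\|^2\big)=-K\|n\|^2. \tag{7}
$$

**Step 2: a Moreau envelope.** For $s>0$, let

$$
H(p)=(1+s)\min_w\Big\{f(w)-f^*+\frac{\|w-p\|^2}{2s}\Big\}.
$$

A minimizer $w$ exists by coercivity, and it satisfies $p=w+s\nabla f(w)$. For $s=0$, let $H=f-f^*$ and $w=p$. In both cases $0\le H\le(1+s)(f-f^*)$. Testing the minimum at $p+v$ with $w+v/(1+s)$ and using smoothness gives

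$$
H(p+v)\le H(p)+(1+s)\langle\nabla f(w),v\rangle+\tfrac12\|v\|^2\qquad\text{for all }v. \tag{8}
$$

Take $p=p_t:=x_t+\kappa r_t$. We claim that

$$
(1+s)\langle\nabla f(w),D\rangle\le\langle n+\kappa r,D\rangle. \tag{9}
$$

If $\kappa=0$, then $s=0$ and $w=x_t$, so equality holds. Otherwise put $A=w-x_t=\kappa r-s\nabla f(w)$ and $B=\nabla f(w)-n$. Then

$$
A-B=n+\kappa r-(1+s)\nabla f(w),\qquad A+sB=\kappa(r-\gamma n).
$$

The second vector is a positive multiple of $D$. Smoothness gives $\|B\|\le\|A\|$, so

$$
\langle A-B,A+sB\rangle=\|A\|^2-(1-s)\langle A,B\rangle-s\|B\|^2\ge0 .
$$

This proves (9).

**Step 3: the potential.** Let $\Phi_t=2\mu H(p_t)+c\|r_t\|^2\ge0$. Given $\mathcal F_t$, the increment $p_{t+1}-p_t$ has mean $D$, and $r_{t+1}$ has mean $\beta(r-hn)$. The pair $(x_{t+1},z_{t+1})$ differs from its conditional mean by

$$
(\delta x,\delta z)=(-\lambda h\zeta_t-e_{t+1},\,-h\zeta_t).
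$$

Apply (8), split each second moment into its mean and variance parts, and then use (9) and (7). The variance parts add up to $\mathbb E P(\delta x,\delta z)$, so

$$
\mathbb E\Phi_{t+1}-\mathbb E\Phi_t\le-K\,\mathbb E\|n\|^2+\mathbb E P(\delta x,\delta z).
$$

Since $\mathbb E\langle e_{t+1},\zeta_t\rangle=0$, the last term equals $\mathbb E\|e_{t+1}\|^2+bh^2\,\mathbb E\|\zeta_t\|^2$. Also $bh^2=(1-\beta^2)h/2$, and (6) gives $\Phi_0\le2(\beta+K/h)F_0$. Sum over $t<T$ and divide by $KT$. ∎

### A.3 Proof of Lemma 3

We use the usual heavy-ball energy $\Psi_t=2h(f(x_t)-f^*)+\lambda\|r_t\|^2$. Write $n=\nabla f(x_t)$. Smoothness, unbiasedness and Lemma 1 give

$$
\begin{aligned}
\mathbb E[f(x_{t+1})-f(x_t)]&\le\lambda\,\mathbb E\langle n,y_t\rangle+\tfrac12\lambda^2\,\mathbb E\|y_t\|^2+\tfrac12\mathbb E\|e_{t+1}\|^2,\\
\mathbb E\|r_{t+1}\|^2&=\beta^2\,\mathbb E\|y_t\|^2+\mathbb E\|e_{t+1}\|^2 .
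\end{aligned}
$$

Taking second moments in $r_t-h\zeta_t=y_t+hn$ gives

$$
\mathbb E\|r_t\|^2\ge\mathbb E\|y_t\|^2+2h\,\mathbb E\langle n,y_t\rangle-h^2\tau^2 .
$$

When these are combined, the inner products cancel. Since $\lambda(1-\beta^2-h\lambda)=\lambda^2(2-\omega)$, we obtain

$$
\mathbb E\Psi_{t+1}-\mathbb E\Psi_t\le-(2-\omega)\,\mathbb E\|u_t\|^2+\omega\,\mathbb E\|e_{t+1}\|^2+\lambda h^2\tau^2 .
$$

Sum over $t<T$, using $\Psi_0=2hF_0$ and $\Psi_T\ge0$. ∎

### A.4 Proof of Lemma 4

Fix a coordinate $i$. Let $\Delta=\Delta_{t+1,i}$, and let $a$ be the distance from $\tilde x_{t+1,i}$ to the grid. By the AM–GM inequality, the conditional rounding variance satisfies

$$
a(\Delta-a)\le\frac{1-\omega}{\omega}a^2+\frac{\omega\Delta^2}{4}. \tag{10}
$$

Because $x_{t,i}$ is a grid point, $a\le|u_{t,i}|$. Sum over $i$, take expectations, and average over $t$. ∎

### A.5 Proof of Theorem 1

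If $h\ge\beta$, then (5) follows from $\mathcal V_T\le\sigma^2$. Otherwise $\omega=\lambda+h<1$ and $1-\omega=\beta-h$. Let $E=\lambda h^2\tau^2+2hF_0/T$. Multiply Lemma 4 by $2-\omega$ and substitute Lemma 3:

$$
(2-\omega)\mathcal V_T\le(1-\omega)\mathcal V_T+\frac{1-\omega}{\omega}E+\omega(2-\omega)\sigma^2 .
$$

Now $\omega(2-\omega)=1-(\beta-h)^2$ and $(1-\omega)/\omega\le\beta/h$. This proves (5).

Substituting (5) into Lemma 2 gives

$$
\mathcal G_T\le\Big(\frac2h+\frac{4\beta}{K}\Big)\frac{F_0}{T}+\frac{\lambda(1+3\beta)}{2K}h\tau^2+\frac{1-(\beta-h)_+^2}{K}\sigma^2 .
$$

By (3),

$$
\frac{4\beta}{K}\le\frac{8\beta}{\lambda(1+\beta)^2}\le\frac2\lambda,\qquad
\frac{\lambda(1+3\beta)}{2K}\le\frac{1+3\beta}{(1+\beta)^2}\le\frac98 .
$$

Finally, $\beta^2-(\beta-h)_+^2\le2\beta h$ and $4\beta+\lambda^2=(1+\beta)^2$. Therefore

$$
\frac{1-(\beta-h)_+^2}{K}\le1+\frac{2\beta h+h\lambda^2/2}{K}=1+\frac{h(1+\beta)^2}{2K}\le1+\frac h\lambda .
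$$

These three estimates give the stated bound. ∎

### A.6 Proof of Theorem 2

Absmax SR is unbiased, so Lemmas 2 and 3 still apply. To recover Lemma 4, we show that the scales move slowly. Below, $C$ denotes constants of the kind allowed in the statement.

**Step 1: moment bounds.** Rounding preserves the largest magnitude in each block. For a block $B$ we may thus write $M_t=\|x_{t,B}\|_\infty$, which equals $\|\tilde x_{t,B}\|_\infty$ for $t\ge1$. Each cell in that block has width at least $M_t$ times the smallest gap of $\mathcal C$. Assumption 3 therefore gives $\mathbb E\|x_t\|^2\le C$, and Assumptions 1 and 2 give $\mathbb E\|g_t\|^2\le C$.

Minkowski's inequality applied to $r_{t+1}=\beta(r_t-hg_t)+e_{t+1}$ gives $\mathbb E\|r_t\|^2\le C$. Consequently,

$$
\mathbb E\|z_t\|^2\le C,\qquad\big(\mathbb E\|z_{t+j}-z_t\|^2\big)^{1/2}\le Cjh .
$$

**Step 2: movement of the scale.** Fix a block and let $\phi(x)=\|x_B\|_\infty^2$. This function is convex. By Cauchy–Schwarz, random vectors $X,Y$ with second moments at most $C$ satisfy

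$$
\mathbb E|\phi(X)-\phi(Y)|\le C\big(\mathbb E\|X-Y\|^2\big)^{1/2}.
$$

We have $\phi(x_{t+1})=\phi(\beta x_t+\lambda z_{t+1})$. Iterating convexity and unbiasedness over $k\ge1$ steps gives, respectively,

$$
\begin{aligned}
\phi(x_{t+k})&\le\beta^k\phi(x_t)+\sum_{j=1}^k\lambda\beta^{k-j}\phi(z_{t+j}),\\
\mathbb E[x_{t+k}\mid\mathcal F_t]&=\beta^kx_t+\sum_{j=1}^k\lambda\beta^{k-j}\,\mathbb E[z_{t+j}\mid\mathcal F_t].
\end{aligned}
$$

In each line the weights sum to one. Put $Y=\phi(x_{t+k})-\phi(z_t)$. The first line gives $\mathbb EY_+\le C(\beta^k+kh)$. The second line and conditional Jensen give $\mathbb EY\ge-C(\beta^k+kh)$. Since $|Y|=2Y_+-Y$, we get $\mathbb E|Y|\le C(\beta^k+kh)$.

Applying this with $k$ and $k+1$ from the same starting time yields

$$
\mathbb E|M_{t+1}^2-M_t^2|\le C(\beta^k+kh)\qquad\text{for }t\ge k .
$$

For $t<k$, the left side is at most $C$. Choose $k=\lceil\lambda^{-1}\log(2+1/h)\rceil$, so that $\beta^k\le h$. Then

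$$
\frac1T\sum_{t<T}\mathbb E|M_{t+1}^2-M_t^2|\le C\varepsilon,\qquad\varepsilon:=(h+1/T)\log(2+1/h).
$$

**Step 3: the variance bound.** Let $i\in B$, and let $a$ and $\Delta$ be as in A.4. We have $x_{t,i}=M_tc$ for some $c\in\mathcal C$, and $M_{t+1}c$ lies on the new grid. Hence $a\le|u_{t,i}|+|M_{t+1}-M_t|$. Put $a'=\min\{a,|u_{t,i}|\}$. Since $\Delta\le2M_{t+1}$,

$$
a(\Delta-a)\le a'(\Delta-a')+\Delta(a-a')\le a'(\Delta-a')+2|M_{t+1}^2-M_t^2| .
$$

Applying (10) to $a'$ shows that Lemma 4 holds with an extra term $C\varepsilon$. In A.5 this adds at most $2C\varepsilon$ to the bound on $\mathcal V_T$. It therefore adds at most $2C\varepsilon/K\le4C\varepsilon/\lambda$ to the bound on $\mathcal G_T$. ∎

### A.7 Proof of Theorem 3

**Step 1: one coordinate.** First take spacing 1, and let $R=1/(2\lambda)\ge3/2$. Define the odd function $\rho$ by

$$
\rho(y)=\min\{1,(y-R+1)_+\}\qquad\text{for }y\ge0 .
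$$

It is nondecreasing and 1-Lipschitz, with $|\rho|\le1$ and $|y-\rho(y)|\le|y|$.

When $y_t=y$, the weight moves by an integer $j$ nearest to $\lambda y$, and the new residual is $y-j$. Put

$$
\chi(y)=j+\rho(y-j)-\rho(y).
$$

For $y\ge0$ there are three cases.

- If $j=0$, then $y\le R$ and $\chi(y)=0$.
- If $j=1$, then $R\le y\le3R$ and $\chi(y)=\min\{1,y-R\}$.
- If $j\ge2$, then $(2j-1)R\le y\le(2j+1)R$. Thus $y-j\ge R+1$ and $\chi(y)=j$.

Negative $y$ is symmetric. So $\chi$ is nondecreasing, and it is two-valued only at the ties $\pm3R,\pm5R,\dots$. The function $W(y)=\int_0^y\chi$ is convex and nonnegative, and $\chi(y)\in\partial W(y)$ for either choice at a tie. We claim that

$$
|y-j|\le R+\frac{|\chi(y)|}{\lambda},\qquad W(y-j)\le W(y)-\tfrac12\chi(y)^2. \tag{11}
$$

It suffices to consider $y\ge0$. In each of the three cases, $0\le y-j\le y\le R+\chi(y)/\lambda$, which is the first inequality.

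The second inequality is trivial for $j=0$. For $j=1$, the integral $\int_{y-1}^y\chi$ equals $(y-R)^2/2$ if $y\le R+1$, and it is at least $1/2$ otherwise. For $j\ge2$, every $v>y-j$ satisfies $v>R+1$ and $\lambda v>2j/3-1/2$. Hence $\chi(v)\ge\lfloor2j/3\rfloor\ge j/2$, and so $\int_{y-j}^y\chi\ge j^2/2$.

For spacing $\Delta_i$, use $\Delta_i\rho(\cdot/\Delta_i)$, $\Delta_i\chi(\cdot/\Delta_i)$ and $\Delta_i^2W(\cdot/\Delta_i)$. From now on, $\rho$ and $\chi$ act coordinatewise, and $W$ is the sum over coordinates.

**Step 2: a slowly moving virtual sequence.** Define

$$
p_t=x_t+\rho(r_t),\qquad n_t=\nabla f(p_t),\qquad a_t=\rho(y_t)-\rho(r_t),\qquad\chi_t=\chi(y_t).
$$

Then $p_0=x_0$, $\|n_t-g_t\|\le2\sigma$, and $p_{t+1}-p_t=a_t+\chi_t$. Let $Q_t=(3\|a_t\|^2+\frac32\|\chi_t\|^2)^{1/2}$. Both $\|p_{t+1}-p_t\|$ and $\|\chi_t\|$ are at most $Q_t$.

Recall that $y_t-r_t=-hg_t$. Since $\rho$ is nondecreasing and 1-Lipschitz in each coordinate, $h\langle g_t,a_t\rangle\le-\|a_t\|^2$. Convexity and (11) give

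$$
W(r_{t+1})-W(r_t)\le-h\langle g_t,\chi_t\rangle-\tfrac12\|\chi_t\|^2,
$$

and smoothness gives

$$
f(p_{t+1})-f(p_t)\le\langle g_t,a_t+\chi_t\rangle+2\sigma Q_t+\tfrac12Q_t^2 .
$$

Set $\mathcal E_t=h(f(p_t)-f^*)+W(r_t)$ and $k=12/(2-3h)\in(6,24]$. Adding the inequalities, we obtain

$$
\mathcal E_{t+1}-\mathcal E_t\le-\Big(\frac13-\frac h2\Big)Q_t^2+2h\sigma Q_t=-\frac2kQ_t^2+2h\sigma Q_t\le-\frac{Q_t^2}{k}+kh^2\sigma^2 .
$$

Let $B=(F_0/(hT)+k\sigma^2)^{1/2}$. Summing, and using $\|n_t\|^2\le2(f(p_t)-f^*)$, yields

$$
\sum_{t<T}Q_t^2\le kh^2TB^2,\qquad\|n_t\|^2\le2hTB^2\quad\text{for }t\le T. \tag{12}
$$

If $hT\le1$, then $\|g_t\|^2\le2\|n_t\|^2+8\sigma^2\le6B^2$, which suffices. Assume from now on that $hT\ge1$.

**Step 3: summation by parts.** Let $c_t=z_t-p_t=r_t-\rho(r_t)$. Then $c_0=0$, and (11) gives $\|c_{t+1}\|\le(\sigma+Q_t)/\lambda$. By Lemma 1,

$$
-hg_t=(p_{t+1}-p_t)+(c_{t+1}-c_t).
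$$

Take the inner product with $n_t$. Smoothness and $\|n_{t+1}-n_t\|\le Q_t$ give

$$
h\langle g_t,n_t\rangle\le f(p_t)-f(p_{t+1})+\langle c_t,n_t\rangle-\langle c_{t+1},n_{t+1}\rangle+\tfrac12Q_t^2+\|c_{t+1}\|Q_t .
$$

Summing over $t<T$,

$$
h\sum_{t<T}\langle g_t,n_t\rangle\le F_0+\frac1\lambda\Big[(\sigma+Q_{T-1})\|n_T\|+\sum_{t<T}\big(\sigma Q_t+\tfrac32Q_t^2\big)\Big].
$$

The bound $\|g_t-n_t\|\le2\sigma$ implies $\|g_t\|^2\le2\langle g_t,n_t\rangle+4\sigma^2$. Using (12) and Cauchy–Schwarz, we conclude that

$$
\mathcal G_T\le4\sigma^2+\frac{2F_0}{hT}+\frac2\lambda\Big[\sigma B\sqrt{\frac{2}{hT}}+\sqrt{2kh}\,B^2+\sqrt k\,\sigma B+\frac32khB^2\Big].
$$

Since $\sigma\le B/\sqrt k$, $6<k\le24$ and $h\le\frac12$, the bracket is at most $25B^2$. Hence $\mathcal G_T\le53B^2/\lambda$, which proves the first claim. As $h\to0$ and $hT\to\infty$, we have $k\to6$ and $B^2\to6\sigma^2$. The bracket then tends to $6\sigma^2$, which proves the second claim. ∎

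## Appendix B. Proofs of the Worst-Case Lower Bounds

By rescaling the loss and the weights, we take $L=\Delta=1$.

### B.1 Proof of Theorem 4

The coordinates decouple, so it suffices to treat $d=1$. After a translation, the loss is $x^2/2$ and the grid is $\mathbb Z+\frac12$. Let $a=h/\lambda$. If $a\le100$, the claim follows from $x_t^2\ge\frac14=\sigma^2$.

Assume $a>100$, and put $\varepsilon=\sqrt{h\lambda}$ and $w_t=z_{t+1}/\sqrt a$. Then $\varepsilon\le\frac15$, $\varepsilon^2\le2\lambda$, and $\lambda/\varepsilon=a^{-1/2}\le\frac1{10}$. With primes denoting the next step, Lemma 1 becomes

$$
u=\varepsilon w-\lambda x,\qquad x'=x+u-e,\qquad w'=w-\varepsilon x' .
$$

The linear part has determinant $\beta$ and trace $1+\beta-\lambda h\in(-1-\beta,1+\beta)$. Its spectral radius is therefore less than 1. Since $|e|\le1$, the trajectory is bounded by a deterministic constant.

Write $[X]=\frac1T\sum_{t<T}\mathbb EX_t$. For every bounded function $X$ of the state, $[X'-X]=o(1)$ as $T\to\infty$. Define the amplitude and phase variables

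$$
A=\sqrt{x^2+w^2}\ge\tfrac12,\qquad S=|w|/A\le1 .
$$

We use two properties of SR, with $\mathbb E_t$ denoting expectation given the current state:

$$
\mathbb E_t|x'-x|=|u|,\qquad\mathbb E_te^2\ge|u|-u^2. \tag{13}
$$

The first holds because both possible values of $x'$ lie weakly on the same side of $x$. The second is an equality for $|u|\le1$ and is trivial otherwise.

**Step 1: $S$ is bounded below on average.** Let $\Theta(x,w)=xw/(x^2+w^2)$. By Cauchy–Schwarz,

$$
|\Theta(x',w)-\Theta(x,w)|=\frac{|w|\,|x'-x|\,|w^2-xx'|}{(x^2+w^2)(x'^2+w^2)}\le\frac{|x'-x|}{A}.
$$

By (13), the conditional expectation of the right side is at most $\varepsilon S+\lambda$.

Next let $\psi(v)=v/(1+v^2)$, and take $v=w'/x'$. Then $\Theta(x',w')=\psi(v)$ and $\Theta(x',w)=\psi(v+\varepsilon)$. The derivative of $\psi$ at $v$ equals $(1-2S'^2)(1-S'^2)\ge1-3S'^2$. Its second derivative is bounded by 2 in absolute value. Hence

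$$
\Theta(x',w')-\Theta(x',w)\le-\varepsilon(1-3S'^2)+\varepsilon^2 .
$$

Adding the two estimates and averaging gives

$$
4[S]\ge[S+3S^2]\ge1-\varepsilon-\lambda/\varepsilon-o(1)\ge0.7-o(1).
$$

By Jensen's inequality, $[S^3]\ge6^{-3}$ for all large $T$.

**Step 2: rounding increases the amplitude.** Let $N=(x^2+\varepsilon xw+w^2)^{1/2}\le1.05A$. For the current $w$, define $\phi(p)=(p^2+(1-\varepsilon^2/4)w^2)^{1/2}$. With $p_0=x+\varepsilon w/2$, direct expansion gives

$$
N=\phi(p_0),\qquad N'=\phi(x'-\varepsilon w/2)=\phi(p_0-\lambda x-e).
$$

The function $\phi$ is convex and 1-Lipschitz. On $[p_0-1,p_0+1]$ we have $\phi\le N+1\le3.05A$. On that interval $\phi$ is therefore strongly convex with modulus at least

$$
\frac{(1-\varepsilon^2/4)w^2}{(3.05A)^3}\ge\frac{S^2}{30A}.
$$

It follows that

$$
\mathbb E_tN'\ge N-\lambda A+\frac{S^2}{60A}\,\mathbb E_te^2 .
$$

Moreover, $|u|\ge\varepsilon SA-\lambda A$ and $u^2\le(\varepsilon^2+\lambda^2)A^2\le3\lambda A^2$. Since $A\le2A^2$, (13) gives $\mathbb E_te^2\ge\varepsilon SA-5\lambda A^2$. Thus

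$$
\mathbb E_tN'-N\ge\frac{\varepsilon S^3}{60}-2\lambda A .
$$

Averaging and using Step 1, we obtain $[A]\ge\sqrt a/(120\cdot6^3)-o(1)$.

**Step 3: from amplitude to gradient.** We have $\mathbb E_t[x'w']-xw=\varepsilon w^2-\lambda xw-\varepsilon\,\mathbb E_tx'^2$. Averaging gives

$$
[w^2]=[x^2]+\frac\lambda\varepsilon[xw]+o(1)\le[x^2]+\frac1{20}[A^2]+o(1).
$$

Hence $\mathcal G_T=[x^2]\ge\frac13[A^2]-o(1)\ge\frac13[A]^2-o(1)$. By Step 2, the lower limit is at least an absolute constant times $a$. ∎

### B.2 Proof of Theorem 5

If $\lambda>1/5$, the loss $f_\circ$ suffices. Assume $\lambda\le1/5$, and first let $d=2$. We construct a loss on which the first weight drifts forever. The second weight sees a large oscillating gradient but never moves.

Set

$$
N=\lceil4\pi/h\rceil,\qquad\gamma=\frac1{hN}\le\frac1{4\pi},\qquad k=7\sqrt\lambda<\pi,\qquad R=\frac1{2\lambda},
$$

and define

$$
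f(v_1,v_2)=-\frac{\gamma}{2\pi}\sin(2\pi v_1)+\frac{1}{2k^2}\sin(kv_1)\sin(kv_2).
$$

The Hessian of the first term has norm at most $2\pi\gamma\le\frac12$. The Hessian of the second has eigenvalues $\frac12\cos(kv_1+kv_2)$ and $-\frac12\cos(kv_1-kv_2)$. So $f$ is 1-smooth, and both $f$ and $\nabla f$ are bounded. For every integer $j$,

$$
\nabla f(j,0)=\Big(-\gamma,\ \frac{\sin(kj)}{2k}\Big).
$$

We show by induction that $x_{t,2}=0$ for all $t$. While this holds, $z_{t,1}=t/N$. The residual of the first coordinate grows by $1/N$ per step. Whenever it reaches or exceeds $R$, the weight moves up by one and the residual drops by one. After an initial stay at 0, the first weight therefore spends exactly $N$ steps at each of $1,2,3,\dots$

The partial sums of $\sum_j\sin(kj)$ are bounded in absolute value by $1/\sin(k/2)\le\pi/k$. A sum that ends within a block of $N$ steps lies between the sums at the two ends of that block. Since $hN<15$, we get

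$$
|z_{t+1,2}|=\frac{h}{2k}\Big|\sum_{s\le t}\sin(kx_{s,1})\Big|\le\frac{\pi hN}{2k^2}<\frac{24}{49\lambda}<R .
$$

Thus $\tilde x_{t+1,2}=\lambda z_{t+1,2}$ rounds to 0, which completes the induction.

Because $0<k<\pi$, the average of $\sin^2(kj)$ over $j$ tends to $\frac12$. Therefore

$$
\liminf_{T\to\infty}\mathcal G_T\ge\frac1{8k^2}=\frac1{392\lambda}.
$$

For general $d\ge2$, add copies of $f$ on $\lfloor d/2\rfloor\ge d/3$ disjoint pairs of coordinates. The floor is then at least $d/(1176\lambda)=\sigma^2/(294\lambda)$. ∎
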